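# The Exact Regret Spectrum of Periodic Re-solving and Offline Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid algorithms for online linear programming re-solve a linear program (LP) every $f$ periods and take dual subgradient steps in between. Sun, Gao, Vitercik and Ye bound their regret plus violation by $\mathcal O(\log(T/f)+\sqrt f)$, and state that a warm start reduces $\sqrt f$ to $f^{1/3}$. We determine how far better step sizes can improve this framework. Over step-size schedules fixed in advance, subject to a mild cap, the optimal rate on smooth non-degenerate inputs is
$$\Theta\big(\log(T/f)+\min\{\sqrt f,\ T^{3/4}/\sqrt f\}\big).$$
Thus $\sqrt f$ is optimal up to $f=T^{3/4}$, the warm-start claim is false, and $T^{1/4}$ re-solves are polynomially worse than one. We then let the offline solver retune the steps, up to size $\mathcal O(f^{-1/2})$, at every re-solve. With three or more resources this gains nothing. With one resource it improves $\sqrt f$ to $\widetilde\Theta(f^{1/4})$.

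## 1 Introduction

In online linear programming (OLP), a seller with limited inventory must accept or reject each of $T$ random requests on arrival. Most algorithms compare the bid with a dual price of the requested resources. That price can come from an LP, which is accurate but slow, or from a subgradient step, which is cheap.

Sun et al. (2025) combine the two. An offline path solves an LP every $f$ periods using the remaining inventory, and an online path restarts subgradient descent from the result. Their spectrum theorem bounds regret plus violation by $\mathcal O(\log(T/f)+\sqrt f)$. They propose several step-size rules, and they attribute the $\sqrt f$ term to the first batch. This raises a question:

*What is the best that step-size tuning can achieve at a given re-solving frequency?*

**Our contributions.**

- *Exact spectrum.* We prove matching bounds at every frequency.

  **Theorem 1.1 (Informal version of Theorem 3.1).** *The best schedule fixed in advance has performance $\Theta(\log(T/f)+\min\{\sqrt f,T^{3/4}/\sqrt f\})$. The lower bound holds even if the first batch uses the optimal price.*

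- *Limit of offline tuning.* With at least three resources, the same lower bound holds when the steps of each batch are chosen with full knowledge of the past and of the distribution (Theorem 3.2).

- *A single-resource exception.* With one resource, such tuning achieves $\mathcal O(\log(T/f)+f^{1/4}\log^6 f)$, and the exponent $1/4$ is optimal (Theorem 3.3).

**Key Challenges.** A constant price over the last batch loses $\sqrt f$ by the central limit theorem. This argument does not extend to general steps, which can reduce the fluctuation of a batch to $f^{1/4}$. The lower bound must come from the interaction between batches: steps that suppress new noise also erase the LP's correction of old noise. When the steps depend on the past, the inventory becomes a process with controlled variance, and we must exclude every way of steering it to zero.

### 1.1 Related Literature

**LP-based Methods.** Re-solving with the remaining inventory gives nearly logarithmic regret (Li & Ye, 2022), and the optimal rate is $\Theta(\log T)$ (Bray, 2025). Xu et al. (2024) re-solve once per batch and obtain $\mathcal O(\log(T/f))$ by delaying the first and last batches. For finite support, Li et al. (2024) obtain constant regret with very few re-solves.

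**First-order Methods.** Subgradient methods with a fixed consumption target give $\mathcal O(\sqrt T)$ (Li et al., 2020), and $\mathcal O(T^{1/3})$ with a restart (Gao et al., 2025). Ma et al. (2025) prove $\Omega(\sqrt T)$ for certain algorithms that never update the target, and obtain $\mathcal O(\log^2T)$ by updating it. Lyu (2026) reaches $\mathcal O(\log T)$ with no LP by updating the target every period, which lies outside the framework studied here. Lyu's steps decrease and then increase, as ours do in the first batch. We know of no earlier lower bound beyond $\Omega(\log T)$ for hybrids with general steps.

**Controlled Martingales.** The proof of Theorem 3.2 adapts the trace condition and negative-power potential that Peres et al. (2013) use to prove transience. Gurel-Gurevich et al. (2014) show that variance control can concentrate a one-dimensional martingale near zero, an effect that also underlies Theorem 3.3.

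| Source | Steps | Resources | Term added to $\log(T/f)$ |
|---|---|---|---|
| Sun et al. (2025) | one fixed schedule | any | $\mathcal O(\sqrt f)$ |
| Theorem 3.1 | best fixed schedule | any | $\Theta(\min\{\sqrt f,T^{3/4}/\sqrt f\})$ |
| Theorem 3.2 | best tuned schedule | $m\ge3$ | $\Theta(\min\{\sqrt f,T^{3/4}/\sqrt f\})$ |
| Theorem 3.3 | best tuned schedule | $m=1$ | $\widetilde\Theta(f^{1/4})$ |

**Paper organization.** Section 2 defines the model. Section 3 gives the schedules and the main theorems, and Section 4 discusses their scope. All proofs are in the appendix.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean or operator norm. Positive constants $c,C$ may change from line to line. They depend on the instance and on the cap constant $A$ below, but not on $T$, $f$ or the algorithm. "Large $f$" means that $f$ exceeds such a constant.

### 2.1 OLP Formulation

Requests $(r_t,a_t)\in\mathbb R\times\mathbb R^m$ are i.i.d., and the inventory is $Td$. The hindsight optimum is
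$$\mathrm{OPT}=\max\Big\{\sum_t r_tx_t:\ \sum_ta_tx_t\le Td,\ x\in[0,1]^T\Big\}.$$
An algorithm chooses a price $p_t\ge0$ from the past and sets $x_t=\mathbb I(r_t\ge a_t^\top p_t)$.

### 2.2 Algorithms for OLP

Let $T=kf$ with $k\ge2$ and $f\ge3$. We number the batches of length $f$ **backwards**, so batch $k$ is first and batch $1$ is last. The excess consumption before batch $j$, and its average over the remaining periods, are
$$X_j=\sum_{t\le T-jf}(a_tx_t-d),\qquad Y_j=\frac{X_j}{jf}.$$
Thus $X_0$ is the final excess, and $d-Y_j$ is the average remaining inventory.

A **hybrid** may use any non-anticipating prices in the first batch. At the start of batch $j<k$, with $t=T-jf$, it resets the price to a solution of
$$\min_{p\ge0}\ (d-Y_j)^\top p+\frac1t\sum_{i\le t}(r_i-a_i^\top p)^+ .\tag{1}$$
If $d-Y_j$ is not strictly positive, any reset is allowed. Within the batch it updates
$$p_{t+1}=\big(p_t-\alpha_t(d-a_tx_t)\big)^+,\qquad \alpha_t\ge0.\tag{2}$$

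A hybrid is **fixed** if these steps are deterministic. It is **tuned** if the $f$ steps of each batch are chosen at its start by any randomized function of the history. Its **cap** is an upper bound on its steps after the first batch. In our lower bounds, the steps may depend on the distribution.

Algorithms 1 and 2 of Sun et al. use steps $0$, $\mathcal O(f^{-2/3})$ or $\mathcal O(1/t)$ after the first batch. Both are fixed hybrids with cap $\mathcal O(f^{-1/2})$.

### 2.3 Performance Metrics

We use the metric of Sun et al., evaluated on a given instance:
$$\Delta_T=\mathbb E\Big[\mathrm{OPT}-\sum_tr_tx_t+\|X_0^+\|\Big].$$

### 2.4 Assumptions and Hard Instances

Let $G(p)=\mathbb E[a\,\mathbb I(r\ge a^\top p)]$. Our upper bounds use the following assumption.

**Assumption 2.1 (Smooth Non-degeneracy).**

(a) The pair $(r,a)$ is bounded, and $d>0$.

(b) The conditional law of $r$ given $a$ has no atoms.

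(c) For some $p^*>0$ and some symmetric positive definite $H$,
$$\|G(p)-d+H(p-p^*)\|\le C\|p-p^*\|^2\quad\text{for all }p\ge0.$$

Part (c) holds when the population dual has a positive minimizer and, near it, a Lipschitz positive definite Hessian. Sun et al. require neither this smoothness nor that every resource binds.

Our lower bounds use the instance $\mathcal I(m,\theta)$, where $0<\theta\le1$. Each request asks for $\theta$ units of one uniformly chosen resource and independently bids $r\sim\mathrm{Unif}[0,\theta/m]$. The capacities are $d_i=\theta/(2m)$. Then $p_i^*=1/(2m)$ and
$$G(p)=d-\theta(p-p^*)\quad\text{on }[0,1/m]^m.$$
This instance satisfies Assumption 2.1. It also satisfies the assumptions of Sun et al., with capacity range $[\theta/(4m),3\theta/(4m)]$. The case $\mathcal I(1,1)$ is the uniform multisecretary problem.

## 3 The Spectrum of Hybrid OLP Algorithms

### 3.1 Algorithm Design

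Index the periods of a batch by $s=1,\dots,f$. For $u\in[f^{-1/4},1]$, the **quiet schedule of level $u$** is
$$\frac1{\alpha_s}=uf\Big(\frac{f-s}f+u^{4/3}\Big)^{3/4}.$$
Its steps increase through the batch and never exceed $f^{-1/2}$.

**Algorithm 1 (Fixed Schedule).**

1. Start the first batch at price $0$ and run (2) with $\alpha_s=(f^{1/3}+\min\{s,f-s\})^{-3/4}$.
2. If $k\ge f^{1/3}$, use zero steps in all later batches.
3. Otherwise, use the quiet schedule of level $(k/f)^{1/4}$ in all later batches.

### 3.2 Algorithm Analysis

Define
$$\Psi(T,f)=\log(T/f)+\min\{\sqrt f,\ T^{3/4}/\sqrt f\}.$$

**Theorem 3.1 (Exact Spectrum).**

*(a) Let $m\ge1$ and $A>0$. On $\mathcal I(m,1)$, every fixed hybrid with cap $A/\log^2f$ has $\Delta_T\ge c\,\Psi(T,f)-C$.*

*(b) Under Assumption 2.1, Algorithm 1 has $\Delta_T\le C\,\Psi(T,f)$.*

**Theorem 3.2 (Limit of Offline Tuning).** *Let $m\ge3$ and $A>0$. There is $\theta$ such that, on $\mathcal I(m,\theta)$, every tuned hybrid with cap $A/\sqrt f$ has $\Delta_T\ge c\,\Psi(T,f)-C$.*

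**Remark (More Re-solving Can Hurt).** The optimal rate is not monotone in the number of batches.

| Batches $k$ | $2$ | $T^{1/4}$ | $T^{1/2}$ | $T^{3/4}$ | $T/3$ |
|---|---|---|---|---|---|
| Optimal rate | $T^{1/4}$ | $T^{3/8}$ | $T^{1/4}$ | $T^{1/8}$ | $\log T$ |

More than order $\sqrt T$ periodic re-solves are needed to improve on the rate of a single one.

**Remark (Warm Start).** The Warm Start remark of Sun et al. states the bound $\mathcal O(\log(T/f)+f^{1/3})$, given an accurate initial price or LP solves throughout the first batch. Theorem 3.1(a) allows both and gives $\Omega(\sqrt f)$ at, for example, $f=\sqrt T$. The remark is therefore false. The gap is in their Appendix B.3, which bounds the resource imbalance of the intermediate batches by $\mathcal O(\log k)$. One batch at a constant price already fluctuates by order $\sqrt f$. Our results do not contradict the statement of their main theorem.

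**Technical Intuitions.** Two inequalities drive the lower bounds.

- A batch that carries out a fraction $u$ of the LP's inventory correction adds noise of order at least $u\sqrt f$.
- Holding the noise of a batch down to $u\sqrt f$, for small $u$, loses order $1/u$ in reward.

A hybrid can follow the LP and lose $\sqrt f$. Alternatively, it can suppress the LP in every batch and lose $k/u+u\sqrt{kf}$, whose minimum has order $T^{3/4}/\sqrt f$.

### 3.3 Algorithm Extension

With one resource there is a third option. Choosing the noise in proportion to the current imbalance turns each batch into a nearly fair bet. Repeated bets usually drive the imbalance close to zero, where quiet batches hold it. Occasionally they make it large, and the LP then corrects it.

For $u>1$, the **loud schedule of level $u$** uses step $f^{-1/2}$ in the first $\lceil u^2\rceil$ periods and zero afterwards. Put $\ell=\log f$ and $n=\lceil\ell^4\rceil$.

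**Algorithm 2 (Tuned Schedule, $m=1$).** If $k\le4n^2$, run Algorithm 1. Otherwise, run its first batch and then use zero steps until $2n$ batches remain. For $j=2n,2n-1,\dots$, set $z_j=X_j/\sqrt f$ and apply the first rule that fits.

1. *Lock.* If $|z_j|\le\ell^3f^{-1/4}$, use quiet level $f^{-1/4}$ in all remaining batches.
2. *Release.* If $|z_j|\ge f^{1/4}$ or $j=n$, use zero steps in all remaining batches.
3. *Bet.* Run batch $j$ at level $u=|z_j|/\ell$, quiet if $u\le1$ and loud otherwise.

**Theorem 3.3 (Single Resource).** *Let $m=1$.*

*(a) On $\mathcal I(1,1)$, every tuned hybrid with cap $A/\log^2f$ has $\Delta_T\ge c(\log(T/f)+f^{1/4})-C$.*

*(b) Under Assumption 2.1, Algorithm 2 has $\Delta_T\le C(\log(T/f)+f^{1/4}\log^6f)$.*

Both algorithms have cap $f^{-1/2}$. Neither needs a warm start or any parameter of the distribution.

## 4 Conclusion and Discussion

The $\sqrt f$ term arises because the LP aims at the remaining inventory while update (2) pulls consumption back to $d$. For $f\le T^{3/4}$, no fixed schedule within our cap resolves this conflict. Offline tuning improves the rate with one resource and fails with three or more.

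The optimal tuned rate for $m=2$ remains open, as does the logarithmic factor for $m=1$. Our lower bounds assume equal batches, the stated caps, and the fixed target $d$ in (2). The last restriction is essential, as the logarithmic regret of Lyu (2026) shows.

# Appendix

**Structure of the Appendix.** Section A relates performance to price errors and inventory. Section B analyzes batches, first for the lower bounds and then for the upper bounds. Section C proves the three theorems.

## A Primary Results and Properties

Assumption 2.1 holds throughout. Write $e_t=p_t-p^*$ and $\xi_t=a_tx_t-G(p_t)$, and define
$$L_j=\sum_{t>T-jf}\min\{1,\|e_t\|^2\}+\|X_0\|,\qquad \mathcal L=\mathbb EL_k.$$
The *cost* of a batch is its part of this sum. The expectation $\mathbb E_j$ conditions on the history at the start of batch $j$, including that batch's initial price and steps.

We have $\|G(p)-d\|\le C\min\{1,\|e\|\}$. On any bounded set of prices,
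$$\langle e,d-G(p)\rangle\ge\lambda\|e\|^2\tag{3}$$
for some $0<\lambda\le\lambda_{\min}(H)$. This holds near $p^*$ by Assumption 2.1(c), and it extends along rays because $d-G$ is monotone.

With steps at most $1$, iterates started at a bounded price stay bounded, since
$$\|p_{t+1}\|^2\le\|p_t\|^2+2\alpha_t(C-d^\top p_t)+C\alpha_t^2.$$
For such iterates, (3) gives
$$\mathbb E[\|e_{t+1}\|^2\mid\text{past}]\le(1-2\lambda\alpha_t)\|e_t\|^2+C\alpha_t^2.\tag{4}$$

The first two lemmas are variants of standard estimates (Li & Ye, 2022; Bray, 2025; Sun et al., 2025).

**Lemma A.1 (Performance).** *We have $\Delta_T\le C\mathcal L$. On $\mathcal I(m,1)$, also $\Delta_T\ge c\mathcal L-C$.*

**Lemma A.2 (LP Price).** *There are $\delta>0$ and variables $\eta_j\ge0$, determined by the first $t=(k-j)f$ requests, such that*
$$\mathbb P(\eta_j>C/\sqrt t+y)\le e^{-cty^2}\quad(y\ge0),\qquad \mathbb E\eta_j^2\le C/t.$$
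*If $\|Y_j\|\le\delta$, every solution $\hat p$ of (1) satisfies*
$$\|\hat p\|\le C,\qquad\|\hat p-p^*\|\le C(\|Y_j\|+\eta_j),\qquad\|G(\hat p)-d+Y_j\|\le C\eta_j.$$

For a batch with local time $s=1,\dots,f$, define
$$W_{f+1}=0,\qquad W_s=I+(I-\alpha_sH)W_{s+1},\qquad K_s=W_s-W_{s+1}=I-\alpha_sHW_{s+1}.$$
These matrices are known when the batch starts.

**Lemma A.3 (Batch Identity).** *If the steps of batch $j$ are below a small constant, then*
$$X_{j-1}-X_j=-HW_1e_1+\sum_sK_s\xi_s+\mathcal R,\qquad\|\mathcal R\|\le C\sum_s(1+\|K_s\|)\|e_s\|^2.$$
*If $G(p_s)=d-He_s$ throughout the batch and the projection is inactive, then $\mathcal R=0$.*

**Proof of Lemma A.1.** Let $F=d^\top p^*+\mathbb E(r-a^\top p^*)^+$. Let $\phi(p)$ be the expectation of $|r-a^\top p^*|$ times the indicator that $p$ and $p^*$ give different decisions. Then
$$TF-\mathbb E\sum_tr_tx_t=\mathbb E\sum_t\phi(p_t)-p^{*\top}\mathbb EX_0.\tag{5}$$
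Weak duality gives $\mathbb E\,\mathrm{OPT}\le TF$. Also $\phi\le C$ and $\phi(p)\le\langle e,d-G(p)\rangle\le C\|e\|^2$. This proves the upper bound.

On $\mathcal I(m,1)$, we have $\phi(p)=\frac12\sum_i\min\{|p_i-p_i^*|,1/(2m)\}^2$. Since $\|p^*\|\le1/2$, we also have $\|X_0^+\|-p^{*\top}X_0\ge\|X_0\|/(2m)$. By (5), it remains to show that $\mathbb E\,\mathrm{OPT}\ge TF-C$.

Let $N_i(y)$ count the requests for resource $i$ with bid above $y$, and let $b=T/(2m)$. Then
$$\mathrm{OPT}=\sum_i\int_0^{1/m}\min\{b,N_i(y)\}\,dy,$$
and $TF$ is the same expression with $\mathbb EN_i$ in place of $N_i$. Put $g=|\mathbb EN_i(y)-b|=T|y-1/(2m)|$. By Hoeffding's inequality, the expected integrands differ by at most
$$\mathbb E(|N_i-\mathbb EN_i|-g)^+\le C\sqrt T\,e^{-g^2/T}.$$
This integrates to at most $C$. ∎

**Proof of Lemma A.2.** Let $G_t$ be the empirical version of $G$, and set
$$\eta_j=\sup_p\|G_t(p)-G(p)\|+m\sup\|a\|/t.$$
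For a uniformly bounded VC-subgraph class, the expected largest deviation of $t$-sample means is at most $C/\sqrt t$ (van der Vaart & Wellner, Theorems 2.6.7 and 2.14.1). This applies to each coordinate of $a\,\mathbb I(r\ge a^\top p)$. McDiarmid's inequality gives the tail bound, and hence the moment bound.

Take $\delta\le\min_id_i/2$. Comparing the objective (1) at $\hat p$ and at $0$ bounds $\hat p$. Almost surely, no price ties with $m+1$ requests, since that would impose a linear relation on conditionally independent atomless bids.

The optimality condition therefore gives a vector $g$ with $\|g-G(\hat p)\|\le\eta_j$ and $\langle d-Y_j-g,\hat p-p^*\rangle\le0$. With (3), this yields $\lambda\|\hat p-p^*\|\le\|Y_j\|+\eta_j$.

If $\hat p>0$, then $g=d-Y_j$, which proves the last claim. Otherwise $\|\hat p-p^*\|\ge\min_ip_i^*$. For small $\delta$ this forces $\eta_j\ge c$, and the last claim holds because $G$ is bounded. ∎

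**Proof of Lemma A.3.** Write $e_{s+1}=e_s+\alpha_s(a_sx_s-d+\nu_s)$, where $\nu_s$ accounts for the projection. This term is bounded and vanishes unless $\|e_s\|\ge\min_ip_i^*/2$. Hence $\|\nu_s\|\le C\|e_s\|^2$.

Put $\omega_s=\xi_s+(G(p_s)-d+He_s)+\nu_s$, so that $e_{s+1}=(I-\alpha_sH)e_s+\alpha_s\omega_s$. Then
$$HW_{s+1}e_{s+1}-HW_se_s=-He_s+\omega_s-K_s\omega_s=a_sx_s-d+\nu_s-K_s\omega_s.$$
Summing over $s$ proves the identity with
$$\mathcal R=\sum_s\big[K_s(G(p_s)-d+He_s)+(K_s-I)\nu_s\big].\qquad∎$$

## B Batch Analysis

### B.1 Estimates for the Lower Bounds

This subsection concerns $\mathcal I(m,1)$. Here $H=I$, so we treat $W_s$ and $K_s$ as scalars. The first estimate below is a version of Bray's logarithmic bound for our metric.

**Lemma B.1 (General Bounds).** *Every price-based algorithm has $\mathcal L\ge c\log T$. For each fixed $\delta'>0$, it also has $\mathbb P(\|Y_j\|>\delta')\le C\mathcal L/(jf)$.*

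**Proof of Lemma B.1.** For the first claim, keep only the first coordinate. Put $\mu_t=G(p_t)-d$ and $n_t=T-t+1$. The conditional variance $\sigma_t^2$ of $\xi_t$ satisfies $c-C\mu_t^2\le\sigma_t^2\le1/4$.

Let $M_t=\sum_{i\le t}I_i\xi_i/n_i$, where $I_i$ indicates that $|M|$ has not exceeded $1$ before time $i$. Then $|M_T|\le2$ and $\mathbb EM_{t-1}^2\le1/(4n_t)$, so $\mathbb P(I_t=0)\le1/4$. Since $X_0=\sum_t(\mu_t+\xi_t)$ and $\sum_t\mathbb E\mu_t^2\le C\mathcal L$,
$$2\mathcal L\ge\mathbb E[X_0M_T]=\sum_t\frac{\mathbb E[I_t\sigma_t^2]}{n_t}+\sum_t\mathbb E[\mu_tM_{t-1}]\ge c\log T-C\mathcal L-C\sqrt{\mathcal L\log T}.$$
This proves the first claim.

For the second, use $X_j=\mathbb E_j[X_0-\sum_{t>T-jf}(G(p_t)-d)]$. It gives
$$\|X_j\|\le\mathbb E_jL_j+C\sqrt{jf\,\mathbb E_jL_j}.$$
Thus $\|Y_j\|>\delta'$ forces $\mathbb E_jL_j\ge cjf$, and Markov's inequality applies. ∎

We now describe the last $J$ batches by a linear recursion. Consider a tuned hybrid with cap $A/\log^2f$, where $f$ is large. Fix an integer $1\le J\le\min\{k/2,f^{1/3}\}$.

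Let $\Sigma(p)$ be the covariance of $a\,\mathbb I(r\ge a^\top p)$. At $p^*$ its eigenvalues are $1/(2m)$, with multiplicity $m-1$, and $1/(4m)$. By continuity, we can choose $0<\rho\le1/(8m)$ so that $\|e\|\le2\rho$ implies
$$\operatorname{tr}\Sigma\ge\tfrac18,\qquad\text{and, if }m\ge3,\quad\operatorname{tr}\Sigma-\tfrac94\|\Sigma\|\ge\tfrac1{10m}.\tag{6}$$
At such prices $G=d-e$, and the next update needs no projection. Choose $\delta'\le\delta$ so that $\|Y_j\|,\eta_j\le\delta'$ implies $\|e_1\|\le\rho$.

*Failure* is the first moment in the last $J$ batches at which a batch starts with $\max\{\|Y_j\|,\eta_j\}>\delta'$, or a price has $\|e\|>2\rho$. Before failure, set $\tilde\xi_t=\xi_t$. From failure on, set $\tilde\xi_t=a_t\mathbb I(r_t\ge a_t^\top p^*)-d$. These are bounded martingale differences whose conditional covariances satisfy (6).

For batch $j$, define
$$u_j=W_1/f\in[0,1],\qquad\gamma_{j,s}=K_s/\sqrt f,\qquad v_j=\sum_s\gamma_{j,s}^2.$$
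Since $W_1=\sum_sK_s$, Cauchy–Schwarz gives
$$v_j\ge u_j^2.\tag{7}$$
Set $\zeta_j=\sqrt f(Y_j-e_1)$ if failure has not occurred by the start of batch $j$, and $\zeta_j=0$ otherwise. Lemma A.2 gives $\mathbb E\|\zeta_j\|^2\le C/k$. Finally, let $z_J=X_J/\sqrt f$ and
$$z_{j-1}=\Big(1-\frac{u_j}j\Big)z_j+u_j\zeta_j+\sum_s\gamma_{j,s}\tilde\xi_{j,s}.\tag{8}$$
By Lemma A.3, $z_0=X_0/\sqrt f$ unless failure occurs.

**Lemma B.2 (Reduction).** *Let $V=\sum_{j\le J}v_j$ and $S=J^{3/4}f^{-1/4}/4\le1/4$. Fix $\varepsilon>0$, and suppose that*
$$\mathbb P\big(V\le S^2\ \text{ or }\ \|z_0\|\ge\varepsilon S\big)\ge\varepsilon.$$
*Then $\mathcal L\ge cJ^{3/4}f^{1/4}$ for large $f$, with constants that may depend on $\varepsilon$.*

**Proof of Lemma B.2.** We may assume $\mathcal L\le\sqrt f$. By Lemmas B.1 and A.2, failure at the start of a batch has total probability at most $CJ/\sqrt f=o(1)$.

Condition on a batch starting without failure. Define $\tilde e_1=e_1$ and $\tilde e_{s+1}=(1-\alpha_s)\tilde e_s+\alpha_s\tilde\xi_s$. This sequence is bounded and equals $e_s$ up to and including failure.

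The weight of $\tilde\xi_r$ in $\tilde e_s$ is $\alpha_r\pi_{r,s}$, where $\pi_{r,s}=\prod_{r<i<s}(1-\alpha_i)$. These weights sum to at most $1$, and each is at most $A/\log^2f$. By Azuma's inequality, failure within the batch has probability at most $Cfe^{-c\log^2f}\le f^{-2}$. The total failure probability is therefore $o(1)$.

By (6), the expected cost of this batch is at least
$$c\sum_r\alpha_r^2\sum_{r<s\le f}\pi_{r,s}^2-C/f.$$
We have $W_{r+1}=\sum_{s>r}\pi_{r,s}$ and $\sum_{i\ge s}\pi_{r,i}=\pi_{r,s}W_s$. Also $W_s=\sum_{i\ge s}K_i\le f\sqrt{v_j}$. Hence
$$W_{r+1}^2\le2\sum_{s>r}\pi_{r,s}\sum_{i\ge s}\pi_{r,i}\le2f\sqrt{v_j}\sum_{s>r}\pi_{r,s}^2.$$
Moreover, $\alpha_r^2W_{r+1}^2=(1-K_r)^2\ge\frac12-K_r^2$. The expected cost is thus at least
$$c\,\frac{1/2-v_j}{\sqrt{v_j}}-\frac Cf.$$

If $V\le S^2$, at least $J/2$ batches have $v_j\le2S^2/J\le1/4$. Summing over batches and adding $\mathbb E\|X_0\|$ gives
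$$\mathcal L\ge\frac{cJ^{3/2}}S\,\mathbb P(V\le S^2,\text{ no failure})+\varepsilon S\sqrt f\;\mathbb P(\|z_0\|\ge\varepsilon S,\text{ no failure})-\frac{CJ}f.$$
Both coefficients have order $J^{3/4}f^{1/4}$, and the two probabilities sum to at least $\varepsilon-o(1)$. ∎

### B.2 Estimates for the Upper Bounds

We return to a general instance satisfying Assumption 2.1.

**Lemma B.3 (Slowly Varying Steps).** *Suppose a batch starts at a bounded price, every $w_s=1/\alpha_s$ exceeds a large constant, and $\beta_s=w_{s-1}-w_s\ge-\lambda/2$. Then*
$$\mathbb E\Big[\sum_{i\ge s}\|e_i\|^2\,\Big|\,\text{past at }s\Big]\le C\Big(w_s\|e_s\|^2+\sum_i\alpha_i\Big),\tag{9}$$
$$\|K_s\|\le1,\qquad\|W_1\|\le Cw_1,\qquad\sum_s\|K_s\|^2\le C\Big(w_f+\sum_{s\ge2}\beta_s^2\Big).$$

**Lemma B.4 (Two Schedules).**

*(a) The first batch of Algorithm 1 has expected cost at most $Cf^{1/4}$. Also $\mathbb E\|X_{k-1}\|\le Cf^{1/4}$ and $\mathbb E\|X_{k-1}\|^2\le Cf$.*

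*(b) For large $f$, a quiet batch of level $u$ started at a bounded price has $\|W_1\|\le Cuf$ and $cu^2f\le\sum_s\|K_s\|^2\le Cu^2f$. Its conditional expected cost and $\mathbb E_j\|\mathcal R\|$ are at most $C(uf\|e_1\|^2+1/u)$.*

**Lemma B.5 (Quiet Run).** *Let $f$ be large. If the last $N<k$ batches are quiet at level $u$, with $u\log N\le1$, then*
$$\mathbb E_NL_N\le C\Big(\|X_N\|+\frac Nu+u\sqrt{Nf}+uf\sum_{i\le N}\mathbb E_N\eta_i\Big).$$

The next lemma is the usual analysis of batched re-solving (compare Xu et al., 2024, and Sun et al., 2025).

**Lemma B.6 (Zero Steps).** *Let $1\le N<k$. Suppose the first batch follows Algorithm 1 and batches $k-1,\dots,N+1$ use zero steps. Let $E$ be the event that $\|Y_j\|\le\delta$ for all $N\le j<k$. Then*
$$\mathcal L\le C(f^{1/4}+\log k)+\mathbb E[L_N;E],\qquad\mathbb E[\|X_N\|^2;E]\le CNf.$$

**Lemma B.7 (One Bet).** *Let $m=1$ and let $f$ be large. If Algorithm 2 bets in batch $j$ and $\sqrt f\eta_j\le\ell^{-3}$, then*
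$$\mathbb E_j|z_{j-1}|\le(1+C\ell^{-4})|z_j|,\qquad\mathbb E_j|z_{j-1}|^{1/2}\le(1-c\ell^{-2})|z_j|^{1/2}.$$
*The conditional expected cost and $\mathbb E_jz_{j-1}^2$ are both at most $Cf^{1/4}(1+|z_j|)$.*

**Proof of Lemma B.3.** Multiply (4) by $w_i$, use $w_i\le w_{i-1}+\lambda$, and telescope. This gives (9).

Fix an eigenvalue $h\ge\lambda$ of $H$, and let $c_s$ be the corresponding eigenvalue of $K_s$. The definitions give $c_f=1$ and
$$w_{s-1}c_{s-1}=(w_s-h)c_s+\beta_s.$$
Since $w_s-h+|\beta_s|\le w_{s-1}$, backward induction gives $|c_s|\le1$. The bound on $W_1$ follows from $W_1=K_1+w_1H^{-1}(I-K_1)$.

Since $w_{s-1}\ge(w_s-h)+h/2$, Cauchy–Schwarz gives
$$w_{s-1}c_{s-1}^2\le(w_s-h)c_s^2+2\beta_s^2/h.$$
Telescoping and using $w_1\ge h$ yields $h\sum_sc_s^2\le w_f+2\sum_s\beta_s^2/h$. Sum over the eigenvalues. ∎

**Proof of Lemma B.4.** (a) The claim is trivial for bounded $f$. For large $f$, we have $|\beta_s|\le f^{-1/12}$, so Lemma B.3 applies. The quantities $w_1$, $w_f$ and $\sum_s\alpha_s$ are at most $Cf^{1/4}$, and $\sum_s\beta_s^2\le C\sqrt f$.

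Let $Z=\sum_s\|e_s\|^2$. By (9), $\mathbb EZ\le Cf^{1/4}$, and every conditional expected tail of this sum is at most $Cf^{3/4}$. Thus
$$\mathbb EZ^2\le2\,\mathbb E\sum_s\|e_s\|^2\sum_{i\ge s}\|e_i\|^2\le Cf^{3/4}\,\mathbb EZ\le Cf.$$
Apply Lemma A.3 with $\|\mathcal R\|\le CZ$.

(b) Here $\beta_s\ge0$, $w_1\le2uf$ and $w_f=u^2f$. With $y_s=(f-s+1)/f$, we have $\alpha_s\le y_s^{-3/4}/(uf)$ and $\beta_s\le uy_s^{-1/4}$. Hence $\sum_s\alpha_s\le C/u$ and $\sum_s\beta_s^2\le Cu^2f$. Lemmas A.3 and B.3 give the upper bounds.

For $s\le f/2$ we have $w_s\ge uf/2$. Therefore
$$\|W_1\|\ge\sum_{s\le uf/2}\Big(1-\frac{2\|H\|}{uf}\Big)^{s-1}\ge cuf.$$
The lower bound follows from $\sum_s\|K_s\|^2\ge\|W_1\|^2/f$. ∎

**Proof of Lemma B.5.** Let $B$ be the expression in parentheses. Let $\tau$ be the largest $j\le N$ with $\|Y_j\|>\delta$, or $0$ if there is none. Then $L_\tau\le\|X_\tau\|+C\tau f\le C\|X_\tau\|$.

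In a batch $i>\tau$, the initial error $e_1$ is bounded. By Lemmas A.2 and B.4(b), its cost and the norm of its non-martingale terms in Lemma A.3 have conditional mean at most
$$C\big(u\|X_i\|/i+uf\eta_i+1/u\big).$$
The stopped martingale terms have total second moment at most $CNu^2f$. So $\mu_j=\mathbb E_N\|X_{j\vee\tau}\|$ satisfies
$$\mu_j\le CB+Cu\sum_{j<i\le N}\mu_i/i.$$
Grönwall's inequality and $u\log N\le1$ give $\mu_j\le CB$ for all $j\ge0$. This bounds both $\mathbb E_NL_\tau$ and the sum of the earlier costs. ∎

**Proof of Lemma B.6.** If $\|Y_j\|\le\delta$ and batch $j$ uses zero steps, Lemma A.2 gives
$$X_{j-1}=(j-1)fY_j+f\epsilon_j+\sum_s\xi_s,\qquad\|\epsilon_j\|\le C\eta_j.\tag{10}$$
For $j\ge2$, this says that $Y_{j-1}-Y_j=(\epsilon_j+f^{-1}\sum_s\xi_s)/(j-1)$.

Let $\tau$ be the largest $j<k$ with $\|Y_j\|>\delta$, or $0$ if there is none. For $j\ge N$, Lemma B.4(a), martingale orthogonality and Minkowski's inequality give
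$$\big(\mathbb E\|Y_{j\vee\tau}\|^2\big)^{1/2}\le\frac C{\sqrt f}\Big(\frac1k+\frac1{\sqrt j}+\sum_{j<i<k}\frac1{i\sqrt{k-i}}\Big)\le\frac C{\sqrt{jf}}.$$
This proves the second claim and shows that $\mathbb P(\tau\ge j)\le C/(jf)$.

The expected cost of batch $j>N$ on $\{\tau<j\}$ is at most $C/j+C/(k-j)$. On $E^c=\{\tau\ge N\}$, we have $\|X_\tau\|\le\delta(\tau+1)f+Cf$, so $L_\tau\le C\tau f$. The tail bound gives $f\,\mathbb E[\tau;\tau\ge N]\le C\log k$. Adding the first batch proves the first claim. ∎

**Proof of Lemma B.7.** Write $z=z_j$ and $u=|z|/\ell$. Lemma A.2 gives $\sqrt f|e_1|\le C(|z|\ell^{-4}+\ell^{-3})$. Put $B=fe_1^2+u^2+1/u$. We claim that
$$\mathbb E_j\sum_se_s^2+\mathbb E_j|\mathcal R|\le CB,\qquad|W_1|\le Cf\min\{1,u\},\qquad cu^2f\le\sum_sK_s^2\le Cu^2f.\tag{11}$$

For a quiet batch, this follows from Lemma B.4(b) and the boundedness of prices. A loud batch has $N=\lceil u^2\rceil\le2\sqrt f/\ell^2$ nonzero steps, so $f/4\le W_s\le f$ for $s\le N+1$. Thus $|K_s|$ has order $\sqrt f$ for $s\le N$, and $K_s=1$ afterwards. In particular, $\sum_s(1+|K_s|)\le Cf$. Inequality (4) gives $\mathbb E_je_s^2\le e_1^2+CN/f$, and (11) follows.

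Since $\ell^3f^{-1/4}<|z|<f^{1/4}$ and $B\le C(z^2+\ell/|z|)$, we have
$$B\le Cf^{1/4}(1+|z|),\qquad B/\sqrt f\le C|z|\ell^{-4}.$$
This bounds the cost. Also $X_{j-1}-X_j=\sum_s(G(p_s)-d+\xi_s)$ has conditional second moment at most $Cf(B+1)$, which gives the bound on $\mathbb E_jz_{j-1}^2$.

By Lemma A.3 and (11), we can write
$$z_{j-1}=z(1+w+w'),\qquad w=\frac{\sum_sK_s\xi_s}{z\sqrt f},\qquad\mathbb E_j|w'|\le C\ell^{-4}.$$
Here $\mathbb E_jw=0$, and Azuma's inequality gives $\mathbb E_jw^4\le C\ell^{-4}$.

The variance of consumption at $p^*$ is positive. Otherwise $a=d$ and $r\ge ap^*$ almost surely, so $G$ would be constant below $p^*$, contradicting $H>0$. This variance is continuous in $p$ by Assumption 2.1(b), and (4) gives $\mathbb E_je_s^2\le e_1^2+C/\sqrt f=o(1)$. Hence $\mathbb E_j\xi_s^2\ge c$ and $\mathbb E_jw^2\ge c\ell^{-2}$.

To finish, take expectations in the following inequalities, valid for all real $w,w'$:
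$$|1+w+w'|\le1+w+2w^4+|w'|,$$
$$|1+w+w'|^{1/2}\le1+\frac w2-\frac{w^2}8+C|w|^3+C|w'|.\qquad∎$$

## C Main Results

By Lemma A.1, it suffices to bound $\mathcal L$. Lemma B.1 supplies the logarithmic term in each lower bound. For the polynomial term we may assume that $f$ is large.

### C.1 Proof of Theorem 3.1

**(a)** Take $J=\max\{1,\lfloor\min\{c_1k,f^{1/3}\}\rfloor\}$ for a small constant $c_1\le1/2$. Then $J^{3/4}f^{1/4}$ has order $\min\{\sqrt f,T^{3/4}/\sqrt f\}$. We verify the hypothesis of Lemma B.2.

The numbers $u_j$ and $\gamma_{j,s}$ are deterministic. Set
$$P_0=1,\qquad P_j=\prod_{i\le j}(1-u_i/i),\qquad\sigma^2=\sum_{j\le J}P_{j-1}^2v_j.$$

Suppose first that $\sigma\le S/2$. By (7) and Cauchy–Schwarz,
$$1-P_J=\sum_{j\le J}P_{j-1}u_j/j\le2\sigma\le\tfrac12.$$
So every $P_j$ is at least $1/2$, and $V\le4\sigma^2\le S^2$.

Now suppose that $\sigma>S/2$. Unrolling (8) gives $z_0=Z+\sum_{j<J}P_{j-1}u_j\zeta_j$, where
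$$Z=P_Jz_J+P_{J-1}u_J\zeta_J+M,\qquad M=\sum_{j,s}P_{j-1}\gamma_{j,s}\tilde\xi_{j,s}.$$
The vector $Z-M$ is known at the start of batch $J$. By (6) and Azuma's inequality, $\mathbb E_J\|M\|^2\ge\sigma^2/8$ and $\mathbb E_J\|M\|^4\le C\sigma^4$.

It follows that $\mathbb E_J\|Z\|^2\ge\sigma^2/8$ and $\mathbb E_J\|Z\|^4\le C(\mathbb E_J\|Z\|^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(\|Z\|\ge c_0\sigma)\ge c_0$, with $c_0$ independent of $c_1$.

By (7), $\|z_0-Z\|^2\le\sigma^2\sum_{j<J}\|\zeta_j\|^2$, whose mean is at most $Cc_1\sigma^2$. For small $c_1$, Markov's inequality gives $\mathbb P(\|z_0\|\ge c_0S/4)\ge c_0/2$. Lemma B.2 applies in both cases.

**(b)** If $k\ge f^{1/3}$, apply Lemma B.6 with $N=1$. On $E$, the last batch contributes expected cost at most $C$, and (10) gives $\mathbb E[\|X_0\|;E]\le C\sqrt f$. Thus $\mathcal L\le C(\log k+\sqrt f)$.

If $k<f^{1/3}$, we may assume that $f$ is large, since otherwise $T$ is bounded. Apply Lemmas B.4(a) and B.5 with $N=k-1$ and $u=(k/f)^{1/4}$. Since $\sum_i\mathbb E\eta_i\le C\sqrt{k/f}$,
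$$\mathcal L\le C\big(f^{1/4}+k/u+u\sqrt{kf}\big)\le CT^{3/4}/\sqrt f.\qquad∎$$

### C.2 Proof of Theorem 3.2

Running on $\mathcal I(m,\theta)$ with steps $\alpha_t$ is equivalent to running on $\mathcal I(m,1)$ with steps $\theta\alpha_t$, with $\Delta_T$ multiplied by $\theta$. By choosing $\theta$, we may therefore work on $\mathcal I(m,1)$ with cap $a_0/\sqrt f$, where $a_0$ is a small constant depending on $m$.

Take $J=\lfloor\min\{k/2,f^{1/3}\}\rfloor$. Run (8) one term at a time, adding the drift at the start of each batch and then each noise term in turn. Track three quantities:

- $z$, the current value of the recursion;
- $U$, the sum of all $\gamma^2$ used so far;
- $Q$, the sum of the $\gamma^2$ still to come in the current batch, which is $0$ between batches.

With $q=1/8$, $\kappa=1/(40m)$ and a constant $\varepsilon$ to be chosen, define
$$D=\|z\|^2+\varepsilon^2S^2+\kappa Q+\kappa(S^2-U)^+,\qquad\Phi=D^{-q}.$$
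Primes denote values after a step. The constants $C$ in this proof do not depend on $\varepsilon$.

*Noise steps.* The cap and $W_{s+1}=\sum_{i>s}K_i$ give $|K_s|\le1+a_0(\sum_{i>s}K_i^2)^{1/2}$. Hence
$$\chi:=\frac{\gamma^2}D\le\frac2{\varepsilon^2S^2f}+\frac{2a_0^2}\kappa.$$
Since $S^2f\ge\sqrt f/16$, this is as small as we wish when $a_0$ is small and $f$ is large.

We have $D'\ge D+2\gamma\langle z,\tilde\xi\rangle+\gamma^2\|\tilde\xi\|^2-2\kappa\gamma^2$. Taylor's theorem gives
$$\mathbb E[\Phi'\mid\text{past}]\le\Phi\Big[1-q\chi\big(\operatorname{tr}\Sigma-2\kappa-2(q+1)\|\Sigma\|\big)+C\chi^{3/2}\Big].$$
By (6), the inner parenthesis is at least $1/(20m)$. Thus $\Phi$ is a supermartingale within each batch.

*Drift steps.* At the start of batch $j$, the value $z$ becomes $z+u_j(\zeta_j-z/j)$, and $Q$ rises from $0$ to $v_j\ge u_j^2$. For any vectors $y$ and $w$, Cauchy–Schwarz gives
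$$\|y\|^2\le\big(\|y+u_jw\|^2+\kappa u_j^2\big)\big(1+\|w\|^2/\kappa\big).$$
Apply this to $(y,w)=(z,\zeta_j-z/j)$ and to $(y,w)=((1-u_j/j)z,\zeta_j)$. With $\Lambda_j=1+2\|\zeta_j\|^2/\kappa$, we obtain
$$D\le\Lambda_j\Big(1+\frac{2\|z\|^2}{\kappa j^2}\Big)D',\qquad\Big(1-\frac1j\Big)^2D\le\Lambda_jD'.$$
There are three cases.

- If $\|z\|\le j^{1/4}$, the first inequality gives $\Phi'\le\Lambda_j(1+Cj^{-3/2})\Phi$.
- If $\|z\|>j^{1/4}$ and $j\ge2$, then $\Phi\le j^{-1/16}$. The second inequality gives $\Phi'\le\Lambda_j(\Phi+Cj^{-17/16})$.
- If $\|z\|>1$ and $j=1$, the first inequality and $D\ge\|z\|^2$ give $\Phi'\le C\Lambda_1$.

In every case,
$$\Phi'/\Lambda_j\le(1+Cj^{-3/2})\Phi+Cj^{-17/16}.$$

*Conclusion.* Divide $\Phi$ by the product of the $\Lambda_j\ge1$ of all batches started so far. Both error sequences are summable, and initially $\Phi\le(\kappa S^2)^{-q}$. Since $S\le1$,
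$$\mathbb E\Big[\Phi_{\rm end}\Big/\prod_{j\le J}\Lambda_j\Big]\le CS^{-2q}.$$
Because $\sum_j\mathbb E\|\zeta_j\|^2\le C$, the product is at most a constant with probability at least $3/4$.

On the event $\{V>S^2,\ \|z_0\|<\varepsilon S\}$, we have $\Phi_{\rm end}\ge(2\varepsilon^2S^2)^{-q}$. By Markov's inequality, this event has probability at most $1/4+C\varepsilon^{2q}$. Choose $\varepsilon\le1/2$ so that this is at most $1/2$, and apply Lemma B.2. ∎

### C.3 Proof of Theorem 3.3

**(a)** Take $J=1$ and condition on the start of the last batch. Its steps are then deterministic. The argument of Section C.1(a) verifies the hypothesis of Lemma B.2 conditionally, and hence unconditionally. This gives $\mathcal L\ge cf^{1/4}$.

**(b)** If $k\le4n^2$, Theorem 3.1(b) gives $\Delta_T\le C(\log k+k^{3/4}f^{1/4})\le Cf^{1/4}\ell^6$.

Otherwise, apply Lemma B.6 with $N=2n$. All expectations and probabilities below are restricted to its event $E$. On that event, $L_{2n}\le Cnf$ and $\mathbb Ez_{2n}^2\le Cn$. We may therefore assume that $f$ is large and ignore events of probability $\mathcal O(f^{-2})$.

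Since $k>\ell^8$, Lemma A.2 and Azuma's inequality show that, outside such an event, each of the last $2n$ batches satisfies
$$\sqrt f\,\eta_j\le\ell^{-3},\qquad\Big|\sum_s\xi_s\Big|\le\ell\sqrt f.\tag{12}$$

Let $\sigma\in[n,2n]$ be the first batch, in time order, at which the algorithm locks or releases, or at which $\sqrt f\eta_j>\ell^{-3}$.

*Bets.* Lemma B.7 gives $\mathbb E|z_{j\vee\sigma}|\le(1+C\ell^{-4})^n\,\mathbb E|z_{2n}|\le C\sqrt n$. Summing its last assertion over the bets shows that their total expected cost and $\mathbb Ez_\sigma^2$ are at most
$$Cf^{1/4}n^{3/2}\le Cf^{1/4}\ell^6.$$
The first bet starts with $|z|<f^{1/4}$. By the square-root estimate, the probability that $\sigma=n$ and $|z_n|>f^{-1/4}$ is at most $f^{1/4}(1-c\ell^{-2})^n\le f^{-2}$. We may thus assume that the algorithm either locks at $\sigma$ or releases there with $|z_\sigma|\ge f^{1/4}$.

*Lock.* Here $|X_\sigma|\le\ell^3f^{1/4}$. Apply Lemma B.5 with $u=f^{-1/4}$. Since $\sum_{i\le2n}\mathbb E\eta_i\le Cn/\sqrt{kf}$, this case contributes at most $Cf^{1/4}\ell^4$.

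*Release.* This case has probability at most $C\sqrt n\,f^{-1/4}$. If $|Y_\sigma|>\delta/2$, then $L_\sigma\le C|X_\sigma|\le Cz_\sigma^2$.

Otherwise, (10) and (12) show inductively that $|Y_j-Y_\sigma|\le C\ell^2/\sqrt f\le\delta/2$ for all $1\le j\le\sigma$. Each remaining batch then costs at most $C(z_\sigma^2/n^2+\ell^4)$, and $|X_0|\le C\ell\sqrt f$.

In both situations, $L_\sigma\le C(z_\sigma^2+\ell\sqrt f)$. The release case therefore contributes at most $Cf^{1/4}\ell^6$.

Adding the three contributions gives $\mathcal L\le C(\log k+f^{1/4}\ell^6)$. ∎
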